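# No overlap gap for the Sherrington–Kirkpatrick model in a constant or Gaussian field, with application to random binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Random binary quadratic programs are standard test problems for quadratic optimization with linear complementarity constraints. Message passing is known to solve them almost optimally when the associated Parisi measure has no gap in its support. This condition was recently proved for the Sherrington–Kirkpatrick model without an external field, but a linear term or a change to 0–1 variables creates such a field. We prove that the support of the Parisi measure is an interval for every constant or i.i.d. Gaussian field and at every temperature, including zero. In particular, full replica symmetry breaking holds everywhere below the de Almeida–Thouless line. As a consequence, for each fixed $\epsilon>0$, a 0–1 quadratic program with independent standard normal couplings and a lower-order linear term can be solved to relative error $\epsilon$ in $O(n^2)$ operations, with probability tending to one. The same holds under a cardinality constraint that selects a fixed fraction $\alpha\in[1/4,1)$ of the variables.

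**Keywords** Binary quadratic programming · Sherrington–Kirkpatrick model · Parisi measure · Overlap gap

**Mathematics Subject Classification** 90C20 · 90C26 · 82B44

## 1 Introduction

The simplest linear complementarity constraints are $x\ge0$, $1_n-x\ge0$ and $x^T(1_n-x)=0$. With a quadratic objective function they give the binary quadratic program

$$
\begin{aligned}
V_{\rm BQP}=\min\quad&\tfrac12x^TQx+f^Tx\\
\text{s.t.}\quad&x\in\{0,1\}^n,
\end{aligned}\tag{BQP}
$$

where $Q$ is a real symmetric matrix and $f\in\mathbb R^n$. We write (BQP$_k$) when the constraint $1_n^Tx=k$ is added.

The following notation is used. The vector $1_n$ has all entries equal to one, $Z$ is a standard normal variable, and $W$ is a standard Brownian motion. A GOE matrix is a symmetric matrix with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it. "With high probability" means with probability tending to one as $n\to\infty$. In Sects. 2 and 3, $x$ is a real variable, and subscripts $t$ and $x$ on functions denote partial derivatives.

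Problem (BQP) is NP-hard, and exact methods usually combine semidefinite bounds with branching [5, 6]. Zhou, Fang and Xing [22] proposed a conic approximation algorithm for quadratic programs with linear complementarity constraints. Its worst-case bound is exponential in $n$, yet it reached a relative error of 0.1% in few iterations on most of their random instances. This raises the question of whether random 0–1 instances can be solved to any fixed relative error in polynomial time.

The question leads to the Sherrington–Kirkpatrick (SK) Hamiltonian

$$
\mathcal H_{h,v}(\sigma)=\tfrac12\sigma^TG\sigma+(h1_n+\sqrt v\,g)^T\sigma,\qquad\sigma\in\{-1,1\}^n.\tag{1}
$$

Here $G$ is a GOE matrix, $g$ is an independent standard normal vector, $h\in\mathbb R$ and $v\ge0$. The linear term is called the external field. The limiting free energy and the limiting maximum of (1) are given by Parisi's variational formula [3, 17, 18, 20], whose minimizer is the Parisi measure. Parisi's solution predicts that the support of this measure is an interval. Under this *no overlap gap* condition, message passing finds near-optimal solutions. This was shown by Montanari [15] and El Alaoui et al. [10] without a field, and by Sellke [19] with one.

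For $h=v=0$ the prediction is now a theorem. Auffinger et al. [4] showed that the support is infinite at zero temperature, and Y. Zhou [23] treated temperatures near the critical one. Lopatto [13] settled all positive temperatures, and zero temperature followed in [8, 16]. For $h\neq0$, the measure is known to be a single atom above the de Almeida–Thouless line [1], by [14], and not to be a single atom below it, by [21]. As far as we know, the absence of gaps below the line has remained open. The zero-field theorem does not cover (BQP) even when $f=0$, because the substitution $x=(1_n+\sigma)/2$ produces a field of leading order.

In this paper, we prove that the support is an interval for all $h$ and $v$ and at all temperatures. We deduce that the Gaussian versions of (BQP) and (BQP$_k$) can be solved to any fixed relative error in $O(n^2)$ operations with high probability, when $f$ is of lower order and $k/n\to\alpha\in[1/4,1)$. Unlike the method of [22], the algorithm gives no lower bound valid for every instance. We also treat normal coefficients only, whereas the random instances of [22] have uniform ones.

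Our approach starts from Lopatto's [13]. A gap would force the derivative of a certain function $\Gamma$ to have an interior maximum. Without a field, he excludes this by writing $\Gamma'''$, at a zero of $\Gamma''$, as a sum of covariances of increasing functions. With a field these functions need not be increasing, and $\Gamma'$ can have an interior maximum (Remark 1). We add three ingredients.

1. The maximum produced by a gap also satisfies $\Gamma(t)\le t\Gamma'(t)$. This forces the field to be weak on the natural length scale at time $t$, however large $h$ is.
2. The shape inequalities for the density of the associated diffusion remain true with a field, up to explicit error terms.
3. The covariances have a quantitative lower bound that exceeds these errors.

The paper proceeds as follows. Section 2 recalls the variational formulation and proves the shape inequalities. Section 3 proves that there is no overlap gap. Section 4 gives the algorithmic consequences, and Sect. 5 concludes.

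## 2 Variational formulation and shape inequalities

Fix an inverse temperature $\beta\in(0,\infty]$ and a horizon $T>0$. Call $\gamma:[0,T)\to[0,\infty)$ *admissible* if it is nondecreasing, right-continuous, integrable and at most $\beta$. Let $u$ solve

$$
u_t+\tfrac12\left(u_{xx}+\gamma(t)u_x^2\right)=0,\qquad u(T,x)=\beta^{-1}\log\cosh\beta x,\tag{2}
$$

where $u(T,x)=|x|$ if $\beta=\infty$. Put $B=u_x$ and $C=u_{xx}$, and define

$$
dX_t=\gamma(t)B(t,X_t)\,dt+dW_t,\qquad X_0=h,\qquad\Gamma(t)=\mathbb E\,B(t,X_t)^2.
$$

We use the following standard facts.

**Lemma 1** [2, 9], [8, Lemmas 3.1 and 3.3] *For $t<T$, the function $u(t,\cdot)$ is even and smooth, $C>0$, and $B\to\pm1$ as $x\to\pm\infty$. For each $T'<T$, the $x$-derivatives of $u$ of positive order are bounded and continuous on $[0,T']\times\mathbb R$. If $\beta_j\to\beta$, $\gamma_j\le\gamma$ and $\gamma_j\to\gamma$ in $L^1$, then $u$ and $B$ converge uniformly on this set, and the higher $x$-derivatives converge locally uniformly. Moreover, $\Gamma\in C^1[0,T)$ and $\Gamma'(t)=\mathbb E\,C(t,X_t)^2$.*

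For the model (1), take $T=1+v$ and require $\gamma=0$ on $[0,v)$. The time $t$ then corresponds to the overlap $t-v$. The Parisi functional is

$$
\mathcal P_h(\gamma)=u(0,h)-\tfrac12\int_v^T(t-v)\gamma(t)\,dt.
$$

Let $\gamma^*$ be its minimizer. Let $K\subseteq[v,T)$ be the support of the Stieltjes measure $d\gamma^*$, with the convention $\gamma^*(0-)=0$. For $\beta<\infty$, the set $K$ is compact, and $d\gamma^*/\beta$ is the Parisi probability measure shifted by $v$.

**Lemma 2** [2, 3, 9, 12, 19] *For $\gamma=\gamma^*$, every point of $K$ minimizes*

$$
\mathcal G(t)=\int_t^T\big(\Gamma(s)-(s-v)\big)\,ds
$$

*over $[v,T]$. Consequently,*

$$
\Gamma(t)=t-v\quad\text{and}\quad\Gamma'(t)\le1\qquad\text{for }t\in K.\tag{3}
$$

*If $\beta=\infty$, then $\mathcal G\ge0$, and $n^{-1}\max_\sigma\mathcal H_{h,v}(\sigma)$ converges in probability to $\mathcal E(h):=\mathcal P_h(\gamma^*)$.*

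Until Sect. 3.3, $T$ and the admissible function $\gamma$ are arbitrary. By symmetry we assume $h\ge0$. A time $t\in(0,T)$ is *regular* if $\gamma$ is constant near $t$.

The shape inequalities come from the usual comparison principle.

**Lemma 3** *Let $I=\mathbb R$ or $I=[0,\infty)$. Let $\phi$ be continuous on $[t_0,t_1]\times I$, smooth in the interior, and of at most exponential growth in $x$. Suppose that $\phi_t\ge\frac12\phi_{xx}+b\phi_x+k\phi$, where $b\operatorname{sgn}x$ and $k$ are bounded above. If $\phi(t_0,\cdot)\ge0$, and $\phi(\cdot,0)\ge0$ in the half-line case, then $\phi\ge0$.*

*Proof* For suitable large $\lambda$ and $\Lambda$, and any $\epsilon>0$, the function $\phi+\epsilon e^{\Lambda t}\cosh\lambda x$ is a strict supersolution and is positive for large $|x|$. It cannot have a first zero. Let $\epsilon\to0$. □

Following [13], define

$$
z=-\frac{C_x}{2C},\qquad c=\gamma C,\qquad y=z-\gamma B,\qquad w=y_x=z_x-c,
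$$

$$
S=z^2+c,\qquad M=S+w=z^2+z_x,\qquad H=S-2w.
$$

Our $w$ is called $Q$ in [13]. Note that $c_x=-2zc$ and $S_x=2zw$. The next lemma does not involve the field. Inequalities of this kind are due to [13], see also [8], and we include a short proof.

**Lemma 4** *At every regular time and for $x\ge0$, we have $w\ge0$, $M_x\ge0$ and $H_x\ge0$. Hence $z\ge0$ and*

$$
-2zw\le w_x\le zw.\tag{4}
$$

*Proof* By Lemma 1, we may assume that $\beta<\infty$ and that $\gamma$ is a step function. All $x$-derivatives of $u$ of positive order are then bounded up to time $T$.

We first check that the ratios $\partial_x^jC/C$ are bounded. The vector $(C,\dots,\partial_x^jC)$ solves a linear system with principal part $\partial_t+\frac12\partial_x^2+\gamma B\partial_x$ and bounded coefficients. At time $T$ it is bounded by a multiple of $C$. By the Feynman–Kac formula and Gronwall's inequality, it is bounded at $(t,x)$ by a multiple of $\mathbb E[C(T,X_T)\mid X_t=x]$. This is at most $C(t,x)$, since $C(t,X_t)$ has drift $-\gamma C^2$. Thus $z$ and all its $x$-derivatives are bounded.

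Between jumps of $\gamma$, equation (2) gives $(\log C)_t=w-2zy$, and hence $z_t=yz_x+zw-\frac12w_x$. With $\mathcal A=\partial_t+\frac12\partial_x^2-(z+y)\partial_x$, it follows that

$$
\mathcal Aw=(2w+c)w,\qquad\mathcal AS=(w+2c)w.
$$

Therefore $\mathcal AM=3wz_x$ and $\mathcal AH=-3w^2$. Differentiating in $x$,

$$
\mathcal AM_x=4(z_x+w)M_x-12zz_xw,\qquad\mathcal AH_x=(z_x+4w)H_x-6zw^2.
$$

At time $T$ we have $w=(\beta-\gamma)C\ge0$, $M=\beta^2$ and $H_x=6zw\ge0$. When a jump of size $\delta$ is crossed backward in time, $w$ increases by $\delta C$, $M$ is unchanged, and $H_x$ increases by $6\delta zC$. Lemma 3 in reversed time first gives $w\ge0$. Then $z_x\ge0$ and $z\ge0$ on the half-line, so the same lemma gives $M_x\ge0$ and $H_x\ge0$. □

Let $p(t,\cdot)$ be the even part of the density of $X_t$, and put

$$
V=\gamma u-\log p,\qquad\kappa=h/t.
$$

The next result measures the effect of the field on the shape of $p$.

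**Lemma 5** *At every regular time, $V_{xx}$ is bounded, and for $x>0$,*

$$
V_{xx}\ge\frac1t-\kappa^2,\qquad
\frac xt-\kappa\tanh\kappa x\le V_x\le\frac xt+\gamma B,\qquad
\Big(\frac{V_x}{x}\Big)_x\le\kappa^4x.\tag{5}
$$

*Proof* Let $p^\xi$ be the density of the diffusion started at $\xi$, and put $V^\xi=\gamma u-\log p^\xi$. Then $p=\frac12(p^h+p^{-h})$. If $\gamma=m$ on $[s,t]$, Girsanov's formula gives

$$
e^{-V^\xi(t,x)}=\mathbb E\big[\varphi_{t-s}(x-X_s)\,e^{-mu(s,X_s)}\mid X_0=\xi\big],\tag{6}
$$

where $\varphi_r$ is the $N(0,r)$ density. This implies $V_{xx}\le1/(t-s)$. Together with Lemma 1, it also shows that (5) passes to the limit along approximations of $(\beta,\gamma)$ that keep $\gamma=m$ near $t$. We may therefore assume that $\beta<\infty$ and that $\gamma$ is a step function vanishing on some $[0,t_0]$ with $t_0>0$.

Between jumps, $V^\xi_t=\frac12V^\xi_{xx}-\frac12(V^\xi_x)^2$, and a jump of size $\delta$ adds $\delta u$ to $V^\xi$. The same holds for $V$. By the Brownian bridge form of (6), the function $V^\xi-(x-\xi)^2/2t$ has bounded $x$-derivatives of all positive orders. This verifies the growth and coefficient hypotheses of Lemma 3 in each application below. Each application starts at $t_0$, where the densities are Gaussian and the claim is immediate.

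(a) The function $\phi=V^\xi_{xx}-1/t$ satisfies

$$
\phi_t=\tfrac12\phi_{xx}-V^\xi_x\phi_x-(V^\xi_{xx}+1/t)\phi
$$

and increases at jumps. Hence $V^\xi_{xx}\ge1/t$. Write $U=V^0$. The function $\phi=-U_{xxx}$ satisfies $\phi_t=\frac12\phi_{xx}-U_x\phi_x-3U_{xx}\phi$, and it increases by $2\delta zC$ at jumps. Hence $U_{xxx}\le0$ for $x\ge0$. For $\xi=0$, these are the forward inequalities of [13].

(b) Let $d=V^{-h}_x-V^h_x$ and $\bar V=\frac12(V^h+V^{-h})$. Then $d$ is unchanged at jumps, and $\phi=2\kappa\pm d$ satisfies

$$
\phi_t=\tfrac12\phi_{xx}-(\bar V_x\phi)_x+2\kappa(\bar V_{xx}-1/t).
$$

Hence $|d|\le2\kappa$. With $\pi_\pm=p^{\pm h}/2p$, we obtain

$$
V_{xx}=\pi_+V^h_{xx}+\pi_-V^{-h}_{xx}-\pi_+\pi_-d^2\ge1/t-\kappa^2.
$$

In the remaining steps we work on $x\ge0$. The functions compared vanish at $x=0$ and are unchanged at jumps.

(c) Let $\omega=p/p^0$ and $\ell=\omega_x/\omega=U_x-V_x$. Then $\ell_t=\frac12\ell_{xx}-(U_x\ell)_x+\ell\ell_x$, so $\ell\ge0$. The function $\ell^0=\kappa\tanh\kappa x$ solves the same equation with $x/t$ in place of $U_x$. Thus $\phi=\ell^0-\ell$ satisfies

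$$
\phi_t=\tfrac12\phi_{xx}+\Big(\big(\tfrac12(\ell^0+\ell)-U_x\big)\phi\Big)_x+\big((U_x-x/t)\ell^0\big)_x.
$$

The last term is nonnegative by (a). Hence $\ell\le\ell^0$, which gives the lower bound on $V_x$.

(d) The function $\phi=x/t+\gamma B-V_x=x/t+p_x/p$ satisfies

$$
\phi_t=\tfrac12\phi_{xx}-V_x\phi_x-(1/t+c)\phi+2zc+\gamma(xB)_x/t.
$$

Hence $\phi\ge0$, which is the upper bound on $V_x$.

(e) Since $\omega_t=\frac12\omega_{xx}-U_x\omega_x$, the function $\phi=x\omega_{xx}-\omega_x$ satisfies

$$
\phi_t=\tfrac12\phi_{xx}-\Big(U_x+\frac1x\Big)\phi_x+\Big(\frac{U_x}x-2U_{xx}\Big)\phi+\Big(\frac{U_x}x-U_{xx}-xU_{xxx}\Big)\omega_x.
$$

By (a), $U_x$ is concave, and it vanishes at zero. So the last term is nonnegative, and $\phi\ge0$. Therefore

$$
\Big(\frac{V_x}x\Big)_x=\Big(\frac{U_x}x\Big)_x-\frac{\phi}{x^2\omega}+\frac{\ell^2}x\le\kappa^4x.\qquad\square
$$

## 3 Absence of an overlap gap

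The main step is the following statement, which is proved in Sects. 3.1 and 3.2.

**Theorem 1** *Let $\gamma$ be admissible, and let $t$ be a regular time with $\gamma(t)>0$. If*

$$
\Gamma''(t)=0\qquad\text{and}\qquad\Gamma(t)\le t\,\Gamma'(t),\tag{7}
$$

*then $\Gamma'''(t)>0$.*

*Remark 1* The second condition in (7) cannot be dropped. If $\gamma\equiv\beta=1$, then $\Gamma'(t)=e^{-t/2}\,\mathbb E\operatorname{sech}^3(h+W_t)/\cosh h$. For large $h$, this function increases at first and then tends to zero. It therefore has an interior maximum when $T$ is large.

Fix $t$ as in Theorem 1 and drop it from the notation. For $\lambda>0$, the setting of Sect. 2 is preserved by the scaling

$$
(x,h,u)\mapsto\lambda(x,h,u),\qquad(t,T)\mapsto\lambda^2(t,T),\qquad(\gamma,\beta)\mapsto(\gamma,\beta)/\lambda.
$$

So are (7) and the sign of $\Gamma'''$. Since $z_x(0)\ge c(0)>0$, we may assume that $z_x(0)=1$.

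Lemma 4 gives $M\ge M(0)$ and $z_{xx}=w_x-2zc\le zz_x$. Hence, for $x\ge0$,

$$
M=z^2+z_x\ge1,\qquad z\ge\tanh x,\qquad z_x\le1+\tfrac12z^2.\tag{8}
$$

In particular, $C/\operatorname{sech}^2x$ is nonincreasing. Both $C$ and $\operatorname{sech}^2x$ have integral one on $(0,\infty)$, so $B\ge\tanh x$.

### 3.1 Bounds on the field

**Lemma 6** *Put $\theta=\kappa^2-1/t$. Under the normalization above,*

$$
\kappa^4<\tfrac16,\qquad\theta\le0.14,\qquad\kappa\tanh\kappa x-\frac xt\le\frac29\tanh x\quad\text{for }x\ge0.\tag{9}
$$

*Proof* The function $\phi=B^2-tC^2$ is even and nondecreasing in $|x|$, and the heat flow preserves these properties. The drift of $X_s$ has the sign of $X_s$. Itô's formula therefore gives

$$
\mathbb E\,\phi(h+\sqrt tZ)\le\mathbb E\,\phi(X_t)=\Gamma(t)-t\Gamma'(t)\le0.\tag{10}
$$

With $r=\kappa^2t$, the even part of the density of $h+\sqrt tZ$ is

$$
(2\pi t)^{-1/2}e^{-r/2}e^{-x^2/2t}\cosh\kappa x.\tag{11}
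$$

*Step 1: an integral inequality.* Let $\kappa_0=6^{-1/4}=0.63894\ldots$. We claim that

$$
L\int_0^LC^2\cosh\kappa_0x\,dx<B(L)^2\cosh\kappa_0L\qquad\text{for all }L>0.\tag{12}
$$

Write $J=\int_0^LC^2$ and $A=J^{-1}\int_0^LC^2\cosh\kappa_0x$. By (8), $(zC^2)_x\le(1-\frac72z^2)C^2$. Integrating,

$$
\int_0^LC_x^2=4\int_0^Lz^2C^2\le\tfrac87J.
$$

We next use the argument of Carlen and Loss for Nash's inequality [7]. Let $0<l\le L$, and let $\bar C=B(l)/l$ be the mean of $C$ on $[0,l]$. Poincaré's inequality on $[0,l]$ and the bound $C\le\bar C$ on $[l,L]$ give

$$
J\le\bar C\,B(L)+\frac{l^2}{\pi^2}\int_0^LC_x^2.
$$

Since $8/(7\pi^2)<0.116$, we obtain

$$
l\,(1-0.116\,l^2)\,J\le B(L)^2.\tag{13}
$$

There are two bounds on $A$. As $C$ decreases, $A\le\sinh(\kappa_0L)/(\kappa_0L)$. As $C^2/\operatorname{sech}^4x$ is nonincreasing, $A$ is also at most the mean of $\cosh\kappa_0x$ under the weight $\operatorname{sech}^4x$. We have

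$$
\int_{\mathbb R}\operatorname{sech}^2x\,\cosh\kappa_0x\,dx=\frac{\pi\kappa_0}{\sin(\pi\kappa_0/2)}<2.38.\tag{14}
$$

Since $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$, this gives $A<2.38\,(4-\kappa_0^2)/8<1.069$.

For $L\le1.7$, take $l=L$ in (13). It then suffices to show that $A<(1-0.116L^2)\cosh\kappa_0L$.

- Let $L\le1$. The bound $s\coth s\ge1+s^2/3-s^4/45$ gives $\kappa_0L\coth\kappa_0L\ge1+0.132L^2$. Since $(1+0.132L^2)(1-0.116L^2)>1$, the first bound on $A$ suffices.
- Let $1\le L\le1.7$. The function $(1-0.116L^2)\cosh\kappa_0L$ is log-concave in $L^2$. Its values at the two endpoints exceed $1.070$ and $1.09$, so the second bound on $A$ suffices.

For $L\ge1.7$, take $l=1.7$ in (13). This gives $AJ\le0.95\,B(L)^2$, whereas $\cosh\kappa_0L\ge1.5\,\kappa_0L>0.958L$. This proves (12). Letting $L\to\infty$, we also get

$$
\int_{\mathbb R}C^2\cosh\kappa_0x\,dx\le1.9.\tag{15}
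$$

*Step 2: the bound on $\kappa$.* Insert (11) into (10), and use $te^{-x^2/2t}=\int_x^\infty Le^{-L^2/2t}\,dL$. The result is

$$
\int_0^\infty e^{-L^2/2t}\Big(B(L)^2\cosh\kappa L-L\int_0^LC^2\cosh\kappa x\,dx\Big)dL\le0.
$$

For $x\le L$, the ratio $\cosh\kappa x/\cosh\kappa L$ is nonincreasing in $\kappa$. If $\kappa\ge\kappa_0$, the integrand would be positive by (12). Hence $\kappa<\kappa_0$.

*Step 3: the other bounds.* We claim that $\theta\le0.14$ and $\kappa^3t\le1.2$. If $r\le3/2$, then $\theta\le\kappa^2/3<0.14$ and $\kappa^3t=\kappa r<1$.

Suppose that $r>3/2$, so that $t=r/\kappa^2>3$. Write (10) as $1\le\mathbb E\,(1-B^2+tC^2)(h+\sqrt tZ)$. From $1-B^2\le\operatorname{sech}^2x$, (11), (14) and (15), we get

$$
\sqrt{2\pi}\,e^{r/2}\le2.38\,t^{-1/2}+1.9\,t^{1/2}.
$$

The right side increases for $t>3$. If $t\le e^r$, it would follow that $\sqrt{2\pi}\le2.38e^{-3/2}+1.9<2.5$, which is false. Hence $t>e^r$, and

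$$
\theta\le(r-1)e^{-r}\le e^{-2}<0.14,\qquad\kappa^3t\le r^{3/2}e^{-r/2}\le(3/e)^{3/2}<1.2.
$$

Finally, $\tanh^2s\le0.6s$ for $s\ge0$, the maximum of $\tanh^2s/s$ being $0.582\ldots$. Therefore

$$
\kappa\tanh\kappa x-x/t\le\sqrt{0.6\kappa^3x}-x/t\le0.15\,\kappa^3t\le0.18.
$$

The left side is also at most $\theta x\le0.14x$. By concavity, the inequality $\min\{0.14x,0.18\}\le\frac29\tanh x$ needs checking only at $x=9/7$. There its right side exceeds $0.19$. □

### 3.2 The third derivative

Let $\varrho$ be the probability density on $(0,\infty)$ proportional to $C^2p$, and write $\langle\phi\rangle=\int_0^\infty\phi\varrho$. Define

$$
N=V_x+y,\qquad\Theta=2z^2-c,\qquad\Psi=z^2+zN-w.
$$

Then $\varrho_x=-(3z+N)\varrho$. Hence, for the odd functions $\phi$ used below,

$$
\langle\phi_x-(3z+N)\phi\rangle=0.\tag{16}
$$

All our integrals converge, and all boundary terms at infinity vanish. Indeed, $C_x^2\le2C\sup|C_{xx}|$, so $z^2C$ and $z_xC$ are bounded. Moreover, $V_{xx}$ is bounded and $p$ has Gaussian tails.

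Identity (17) below is a rearrangement of the covariance identity of [13].

**Lemma 7** *We have $\Gamma''/\Gamma'=2\langle\Theta\rangle$. The ratio $R=\Gamma'''/\Gamma'$ satisfies*

$$
R=2\langle w(w-zN)\rangle+\langle H\Psi\rangle+\langle\Theta N^2\rangle-\langle\Theta V_{xx}\rangle,\tag{17}
$$

*and*

$$
2\langle w(w-zN)\rangle=\langle S\Theta\rangle+\langle H\Psi\rangle.\tag{18}
$$

*Proof* Along $X$, the drifts of $C$ and $C_x$ are $-\gamma C^2$ and $-3\gamma CC_x$. Itô's formula gives

$$
\Gamma''=\mathbb E[C_x^2-2\gamma C^3],\qquad\Gamma'''=\mathbb E[C_{xx}^2-12\gamma CC_x^2+6\gamma^2C^4].
$$

Thus $\Gamma''/\Gamma'=2\langle\Theta\rangle$ and $R=\langle F\rangle$, where

$$
F=(4z^2-2w-2c)^2-48cz^2+6c^2.
$$

Let $\phi=\Theta N+5z(2c-z^2)$. Expanding with $z_x=w+c$, $c_x=-2zc$ and $N_x=V_{xx}+w$, we find

$$
F=2w(w-zN)+H\Psi+\Theta(N^2-V_{xx})+\phi_x-(3z+N)\phi.
$$

So (17) follows from (16). Identity (18) is (16) with $\phi=zS$. □

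*Proof of Theorem 1* Put

$$
a=\langle z^2\rangle,\qquad b=\langle zN\rangle,\qquad\eta=\langle xN\rangle,\qquad w_0=w(0)=1-c(0).
$$

By (7), $\langle\Theta\rangle=0$. Since $(z\varrho)_x=-(\Theta+\Psi)\varrho$, we also have $\langle\Psi\rangle=0$. Together with (8), and (16) for $\phi=x$, this gives

$$
\langle c\rangle=2a,\qquad\langle w\rangle=a+b,\qquad4a+b=\langle M\rangle\ge1,\qquad1-\eta=3\langle xz\rangle>0.\tag{19}
$$

By (4), $w/c$ is nondecreasing. Hence $w\ge w_0z_x$ and $y\ge w_0z$. Lemmas 5 and 6 and (8) give

$$
y-\tfrac29z\le N\le z+x/t,\qquad N_x\ge w-\theta.\tag{20}
$$

We shall use the function

$$
\Xi=3\Psi-\Theta=S-3w+3zN=M-4w+3zN,
$$

which has mean zero.

*Step 1: $N\ge0$.* By (20), it suffices to show that $w_0\ge2/9$. Suppose not. We have $\Xi\ge\Xi^0:=S-3w+3zy-\frac23z^2$, with $\Xi^0(0)=1-4w_0$. By (4),

$$
\Xi^0_x\ge2zw+3z_xy-\tfrac43zz_x\ge\big(5w_0-\tfrac43\big)zz_x.
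$$

The last coefficient is negative, and $a=\langle c\rangle/2\le1/2$. Integrating and averaging,

$$
0=\langle\Xi\rangle\ge1-4w_0+\tfrac14\big(5w_0-\tfrac43\big)=\tfrac23-\tfrac{11}4w_0>0,
$$

a contradiction. Hence $N\ge0$. In particular, $b\ge0$, $0\le\eta<1$, and $\varrho$ is decreasing.

*Step 2: tail integrals.* For a function $\phi$ of mean zero, let $I_\phi(x)=\int_x^\infty\phi\varrho$. Then $\langle\psi\phi\rangle=\int_0^\infty\psi_xI_\phi$. Since $\Theta$ is strictly increasing, $I_\Theta>0$ on $(0,\infty)$.

By (4), (20) and Step 1,

$$
\Xi_x=2zw-3w_x+3z_xN+3zN_x\ge z(2w-3\theta).
$$

At any $x>0$ with $\Xi(x)\le0$, we have $4w\ge M\ge1$, and so $\Xi_x(x)>0$ by (9). Thus $\Xi$ changes sign once, from negative to positive. It follows that $\Xi(0)\le0$ and $I_\Xi\ge0$.

The first of these inequalities says that $w_0\ge1/4$. Hence

$$
c\le\tfrac34,\qquad c\le3w.\tag{21}
$$

The second says that $3I_\Psi\ge I_\Theta$. Since $I_\Theta+I_\Psi=z\varrho$, and since $S$ and $H$ are nondecreasing, we get

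$$
I_\Theta\le\tfrac34z\varrho,\qquad\langle S\Theta\rangle\ge0,\qquad\langle H\Psi\rangle\ge0.\tag{22}
$$

*Step 3: the loss caused by the field.* Let $\psi=V_x/x$, so that $V_{xx}=\psi+x\psi_x$. Then

$$
\langle\Theta V_{xx}\rangle=\int_0^\infty\psi_x\,(I_\Theta+x\Theta\varrho).
$$

The weight $I_\Theta+x\Theta\varrho$ is nonnegative. This is clear where $\Theta\ge0$. If $\Theta(x)<0$, then $-\Theta\varrho$ is positive and decreasing on $[0,x]$, so $I_\Theta(x)=\int_0^x(-\Theta\varrho)\ge-x\Theta(x)\varrho(x)$.

Now use $\psi_x\le\kappa^4x$ from (5), and $\int x^2\Theta\varrho=2\int xI_\Theta$. With (22) and (19), we obtain

$$
\langle\Theta V_{xx}\rangle\le3\kappa^4\int_0^\infty xI_\Theta\le\tfrac94\kappa^4\langle xz\rangle=\tfrac34\kappa^4(1-\eta)<\tfrac18(1-\eta).\tag{23}
$$

*Step 4: the gain.* We have $\langle\Theta N^2\rangle=2\int_0^\infty NN_xI_\Theta$. There are three cases.

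**Case 1.** $t\le1$. By (20) and (9), $N_x\ge1-\kappa^2>1/2$, and so $N\ge x/2$. By (17), (18), (22) and the first inequality in (23),

$$
R\ge\big(\tfrac12-3\kappa^4\big)\int_0^\infty xI_\Theta>0.
$$

In the other two cases, we write

$$
\langle\Theta N^2\rangle=\tfrac14\langle2z^2N^2-cN^2\rangle+\tfrac32\int_0^\infty NN_xI_\Theta.
$$

By Jensen's inequality and (19),

$$
2\langle w(w-zN)\rangle+\tfrac12\langle z^2N^2\rangle=2\big\langle(w-\tfrac12zN)^2\big\rangle\ge2\big(a+\tfrac12b\big)^2.
$$

In view of (17), (22) and (23), it suffices to prove that

$$
R_0:=2\big(a+\tfrac12b\big)^2-\tfrac14\langle cN^2\rangle+\tfrac32\int_0^\infty NN_xI_\Theta\ \ge\ \tfrac18(1-\eta).\tag{24}
$$

**Case 2.** $1<t\le3/2$. Here $\theta<0$, so $N$ is increasing, while $c$ is decreasing. Chebyshev's association inequality and the bound $N\le z+x$ give

$$
\langle cN^2\rangle\le\langle c\rangle\langle N^2\rangle\le2a(b+\eta).
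$$

Let $Y=a+b/4$, so that $Y\ge1/4$ by (19). Then

$$
R_0\ge2a^2+\tfrac32ab+\tfrac12b^2-\tfrac12a\eta\ge2Y^2-\tfrac12Y\eta\ge2Y^2(1-\eta)\ge\tfrac18(1-\eta).
$$

**Case 3.** $t>3/2$. By (20), (21) and (22),

$$
\tfrac14\langle cN^2\rangle\le\tfrac14\langle czN\rangle+\tfrac18\eta,\qquad
\tfrac32\int_0^\infty NN_xI_\Theta\ge-\tfrac98\langle(\theta-w)_+\,zN\rangle.
$$

We claim that $\frac14c+\frac98(\theta-w)_+\le\frac3{16}$ everywhere. Where $w\ge\theta$, this follows from $c\le3/4$. Where $w<\theta$, the bound $c\le3w$ shows that the left side is at most $\frac98\theta<\frac3{16}$. Also, $a+b/2\ge(1+b)/4$ by (19). Hence

$$
R_0\ge\tfrac18(1+b)^2-\tfrac3{16}b-\tfrac18\eta\ge\tfrac18(1-\eta).
$$

This proves (24). Thus $R>0$ in every case. □

### 3.3 The support of the Parisi measure

We now return to the minimizer $\gamma^*$ for the model (1).

**Theorem 2** *Let $h\in\mathbb R$ and $v\ge0$.*

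*(i) If $0<\beta<\infty$, the support $K-v$ of the Parisi measure is an interval $[q_0,q_1]$. We have $q_0<q_1$ unless some $q\in[0,1)$ satisfies*

$$
q=\mathbb E\tanh^2\!\big(\beta(h+\sqrt{v+q}\,Z)\big),\qquad
\beta^2\,\mathbb E\operatorname{sech}^4\!\big(\beta(h+\sqrt{v+q}\,Z)\big)\le1.\tag{25}
$$

*In particular, the support is a nondegenerate interval everywhere below the de Almeida–Thouless line.*

*(ii) If $\beta=\infty$, then $K-v=[q_0,1)$ for some $q_0\in[0,1)$.*

*Proof* Suppose that $t_1<t_2$ lie in $K$ and that $(t_1,t_2)\cap K=\emptyset$. Then $\gamma^*$ is a positive constant on $(t_1,t_2)$. By (3), $\Gamma'$ has mean value one on $[t_1,t_2]$ and is at most one at both endpoints. It therefore attains its maximum over this interval at an interior point $t$, where

$$
\Gamma'(t)\ge1,\qquad\Gamma''(t)=0,\qquad\Gamma'''(t)\le0.
$$

Moreover,

$$
\Gamma(t)\le t_1-v+(t-t_1)\Gamma'(t)\le t\,\Gamma'(t).
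$$

This contradicts Theorem 1. Hence $K$ is an interval.

If $\beta<\infty$ and $K=\{v+q\}$, then $B(v+q,x)=\tanh\beta x$, and $X_{v+q}$ has the law of $h+\sqrt{v+q}\,Z$. In this case (3) is exactly (25). This proves (i).

For (ii), it remains to exclude that $\gamma^*$ equals a constant $m\ge0$ near $T$. In that case, for small $s>0$, the Cole–Hopf formula gives

$$
B(T-s,x)=\frac{\mathbb E\big[\operatorname{sgn}(x+\sqrt sZ)\,e^{m|x+\sqrt sZ|}\big]}{\mathbb E\,e^{m|x+\sqrt sZ|}}.
$$

So $1-B(T-s,x)^2$ is bounded below for $|x|\le\sqrt s$, uniformly in $s$. The drift of $X$ is bounded. By Girsanov's formula and Hölder's inequality, the probability that $|X_{T-s}|\le\sqrt s$ is therefore at least a positive multiple of $s^{3/4}$. Thus $1-\Gamma(T-s)>s$ for all small $s$. This makes $\mathcal G$ negative near $T$, contrary to Lemma 2. □

## 4 Approximation algorithm for problem (BQP)

Theorem 2(ii) verifies the hypothesis of the following result. We count arithmetic operations, normal samples and evaluations of fixed functions. As in [10, 15, 19], the algorithm may use constants and functions that depend on the accuracy and on the parameters of the distribution, but not on $n$ or on the instance.

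**Lemma 8** [19], see also [10, 15] *Let $\beta=\infty$, and suppose that $\gamma^*$ is strictly increasing on $[\min K,T)$. For every $\delta>0$, there is a message passing algorithm with the following property. Given the matrix and the field in (1), it uses $O(n^2)$ operations and returns $\sigma\in\{-1,1\}^n$ such that $\mathcal H_{h,v}(\sigma)\ge(\mathcal E(h)-\delta)n$ with high probability.*

**Theorem 3** *Fix $\epsilon>0$. Let the entries $Q_{ij}=Q_{ji}$, $i<j$, be independent standard normal variables, and let $\sum_i|Q_{ii}|=o(n^{3/2})$ in probability. For each problem below, a randomized algorithm using $O(n^2)$ operations returns, with high probability, a feasible point whose objective value has relative error at most $\epsilon$.*

*(i) Minimize $\frac12\sigma^TQ\sigma+f^T\sigma$ over $\{-1,1\}^n$. Here the $f_i$ are i.i.d. $N(h\sqrt n,vn)$ and independent of $Q$, with $h\in\mathbb R$ and $v\ge0$ fixed.*

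*(ii) Problem (BQP$_k$), where $k/n\to\alpha\in[1/4,1)$ and $\|f\|_1=o(n^{3/2})$ in probability.*

*(iii) Problem (BQP), where $\|f\|_1=o(n^{3/2})$ in probability.*

*Proof* Let $G$ be the GOE matrix obtained from $-Q/\sqrt n$ by resampling its diagonal. With high probability, $\|G\|\le3$. Below, $o(n)$ denotes an error that is uniform over feasible points, in probability.

(i) The objective equals $-\sqrt n\,(\mathcal H_{-h,v}(\sigma)+o(n))$, and $\mathcal E(-h)>0$. The claim follows from Theorem 2 and Lemmas 2 and 8.

(ii) The objective equals $-\sqrt n\,(\frac12x^TGx+o(n))$. Put

$$
\mu=2\alpha-1,\qquad v=1+2\mu\ge0,\qquad\Pi=I_n-1_n1_n^T/n,\qquad g_0=\Pi G1_n.
$$

The vector $g_0$ has law $N(0,\Pi)$, and $\Pi G\Pi$, $g_0$ and $1_n^TG1_n$ are independent. For feasible $x$ and $\sigma=2x-1_n$,

$$
2x^TGx=\tfrac12\sigma^T\Pi G\Pi\sigma+(1+\mu)\,g_0^T\sigma+o(n).\tag{26}
$$

Draw independently $\tilde g\sim N(0,\Pi)$ and $\zeta\sim N(0,1)$, and set

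$$
g_1=\frac{\mu g_0+\sqrt v\,\tilde g}{1+\mu},\qquad g_2=\frac{\sqrt v\,g_0-\mu\tilde g}{1+\mu}.
$$

Since $\mu^2+v=(1+\mu)^2$, these are independent $N(0,\Pi)$ vectors, and $\mu g_1+\sqrt v\,g_2=(1+\mu)g_0$. Hence

$$
G'=G+\frac{(g_1-g_0)1_n^T+1_n(g_1-g_0)^T}{n},\qquad g=g_2+\frac{\zeta}{\sqrt n}1_n
$$

are a GOE matrix and an independent standard normal vector. Define $\mathcal H_{h,v}$ from $G'$ and $g$. By (26), for every fixed $h$ and all feasible $x$,

$$
\mathcal H_{h,v}(2x-1_n)=2x^TGx+h\mu n+o(n).\tag{27}
$$

We choose $h$ so that the cardinality constraint is almost met automatically. The function $\mathcal E$ is convex. At each $h$ it is touched from above by the differentiable function $h'\mapsto\mathcal P_{h'}(\gamma^*)$, where $\gamma^*$ is the minimizer for $h$. So $\mathcal E$ is continuously differentiable. Since $|h|\le\mathcal E(h)\le|h|+\mathcal E(0)$, there is an $h$ with $\mathcal E'(h)=\mu$.

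Run the algorithm of Lemma 8 with this $h$. Let $\sigma$ be its output, and put $\bar\sigma=1_n^T\sigma/n$. For every fixed $s>0$, with high probability,

$$
\mathcal E(h\pm s)\ge\mathcal E(h)\pm s\bar\sigma-2\delta.
$$

Given $\delta_1>0$, choose $s$ and then $\delta\le\delta_1$ so small that this forces $|\bar\sigma-\mu|\le\delta_1$. Flipping at most $\delta_1n$ signs then gives a feasible point, and it changes $\mathcal H_{h,v}$ by $O(\sqrt{\delta_1}\,n)$. By (27), this point maximizes $x^TGx$ over the feasible set up to an error $O(\sqrt{\delta_1}\,n)$.

The maximum itself is at least a positive multiple of $n$. To see this, let $x$ select the $k$ largest entries of $g_0$. The first term on the right of (26) is then $o(n)$ by independence, and the second is positive and of order $n$. A small enough $\delta_1$ therefore gives relative error at most $\epsilon$.

(iii) There are at most $e^{0.5624n}$ points with $1_n^Tx\le n/4$. At each of them, $\frac12x^TGx$ is a centered normal variable with variance at most $n/32$. By a union bound, all these values are below $0.19n$ with high probability.

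On the other hand, let $x$ select the positive entries of $g_0$. Then (26) holds with $\mu=0$ and gives

$$
\tfrac12x^TGx=\tfrac14\sqrt{2/\pi}\,n+o(n)>0.199n.
$$

So an optimal solution has $1_n^Tx>n/4$ with high probability.

Changing $\delta_1n$ coordinates changes $x^TGx$ by $O(\sqrt{\delta_1}\,n)$. It therefore suffices to apply (ii) for each $\alpha$ in a sufficiently fine finite grid of $[1/4,1)$, and to return the best point found. □

*Remark 2* The restriction $\alpha\ge1/4$ is the condition $v\ge0$. Some restriction is expected, since the replica analysis in [11] predicts a gap in the overlap distribution for small $\alpha$.

## 5 Conclusion

We have shown that the Parisi measure of the SK model has connected support in every constant or i.i.d. Gaussian field, at positive and at zero temperature. The proof uses the optimality conditions twice: a gap produces a maximum of $\Gamma'$, and it also bounds the effective strength of the field at that maximum. As a result, Gaussian 0–1 quadratic programs with a lower-order linear term can be solved to any fixed relative error in $O(n^2)$ operations with high probability. We have not treated non-normal coefficients, other field distributions, cardinality fractions below $1/4$, or the cost of certifying the solution found.

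## References

1. de Almeida, J.R.L., Thouless, D.J.: Stability of the Sherrington–Kirkpatrick solution of a spin glass model. J. Phys. A **11**, 983–990 (1978)
2. Auffinger, A., Chen, W.-K.: On properties of Parisi measures. Probab. Theory Relat. Fields **161**, 817–850 (2015)
3. Auffinger, A., Chen, W.-K.: Parisi formula for the ground state energy in the mixed $p$-spin model. Ann. Probab. **45**, 4617–4631 (2017)
4. Auffinger, A., Chen, W.-K., Zeng, Q.: The SK model is infinite step replica symmetry breaking at zero temperature. Commun. Pure Appl. Math. **73**, 921–943 (2020)
5. Billionnet, A., Elloumi, S.: Using a mixed integer quadratic programming solver for the unconstrained quadratic 0–1 problem. Math. Program. **109**, 55–68 (2007)
6. Buchheim, C., Wiegele, A.: Semidefinite relaxations for non-convex quadratic mixed-integer programming. Math. Program. **141**, 435–452 (2013)
7. Carlen, E.A., Loss, M.: Sharp constant in Nash's inequality. Int. Math. Res. Not. **1993**, 213–215 (1993)
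8. Chen, H.-B.: FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032 (2026)
9. Chen, W.-K., Handschy, M., Lerman, G.: On the energy landscape of the mixed even $p$-spin model. Probab. Theory Relat. Fields **171**, 53–95 (2018)
10. El Alaoui, A., Montanari, A., Sellke, M.: Optimization of mean-field spin glasses. Ann. Probab. **49**, 2922–2960 (2021)
11. Erba, V., Krzakala, F., Pérez Ortiz, R., Zdeborová, L.: Statistical mechanics of the maximum-average submatrix problem. J. Stat. Mech. (2024)
12. Jagannath, A., Tobasco, I.: Some properties of the phase diagram for mixed $p$-spin glasses. Probab. Theory Relat. Fields **167**, 615–672 (2017)
13. Lopatto, P.: Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, version of October 6 (2026)
14. Lopatto, P.: Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model. Preprint (2026)
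15. Montanari, A.: Optimization of the Sherrington–Kirkpatrick Hamiltonian. In: Proc. 60th IEEE FOCS, 1417–1433 (2019)
16. OpenAI: Full support of the zero-temperature Sherrington–Kirkpatrick order parameter. Preprint, github.com/openai/math (2026)
17. Panchenko, D.: The Sherrington–Kirkpatrick Model. Springer, New York (2013)
18. Parisi, G.: A sequence of approximated solutions to the S-K model for spin glasses. J. Phys. A **13**, L115–L121 (1980)
19. Sellke, M.: Optimizing mean field spin glasses with external field. Electron. J. Probab. **29** (2024)
20. Talagrand, M.: The Parisi formula. Ann. Math. **163**, 221–263 (2006)
21. Toninelli, F.L.: About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. Europhys. Lett. **60**, 764–767 (2002)
22. Zhou, J., Fang, S.-C., Xing, W.: Conic approximation to quadratic optimization with linear complementarity constraints. Comput. Optim. Appl. **66**, 97–122 (2017)
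23. Zhou, Y.: Existence of full replica symmetry breaking for the Sherrington–Kirkpatrick model at low temperature. Preprint (2025)
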